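# A DIRECT PROOF FOR MINIMAX BOOSTING WITH STRONG RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax boosting (MBoost) rests on a theorem that reduces a game between classification rules and probability distributions to an L1-penalized convex problem. The existing proof uses Fenchel duality in a space of measures together with the theorems of Prokhorov, Tychonoff, and Sion. This paper proves the theorem in a few lines from one identity and the inequality $\log z\le z-1$. The argument uses no duality theorem, minimax theorem, compactness, gradient, or subgradient, and it does not need the original assumption of a non-empty interior. The same identity also gives the risk bounds for MBoost.

## 1 INTRODUCTION

MBoost was introduced by Anonymous (2027) to combine strong base rules such as neural networks. It minimizes the worst-case log-loss over the distributions under which each base rule has an error close to its empirical error. The main theorem of that work (Theorem 1 there) states that any minimizer of an L1-penalized objective determines a minimax rule, the minimax value, and a worst-case distribution.

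The original proof solves the game by general methods. It dualizes the inner maximization for every rule, verifies a constraint qualification, and optimizes over rules pointwise. It then exchanges minimum and maximum by a topological argument to identify the worst-case distribution. However, the theorem already names a candidate for each player, so it suffices to check that the two form a saddle point. The only difficulty is to show that the candidate distribution satisfies the constraints and attains the proposed value.

This paper settles both points at once, reusing the two facts needed for the rest of the check. The contributions are the following.

- We prove the main theorem for MBoost with one chain of three inequalities, in which Gibbs' inequality replaces differentiation.
- We show that the assumption of a non-empty interior is unnecessary once a minimizer is given.
- We recover the risk bounds for MBoost, so that none of its three theorems depends on strong duality for measures.

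**Notation:** Vectors are bold, $v_k$ is the $k$th entry of $\mathbf v$, and $|\mathbf v|$ is taken entrywise. We write $\mathbb E_{\mathrm p}$ for expectation under $\mathrm p$ and $\mathbb I$ for indicators, with the conventions $\log 0=-\infty$ and $0\cdot\infty=0$.

## 2 PRELIMINARIES

We first review earlier arguments and the ideas borrowed from them, and then fix the setting.

### 2.1 RELATED WORK

The correspondence between maximum entropy under interval constraints and L1-penalized likelihood is well established (Kazama & Tsujii, 2003; Dudík et al., 2007). Minimax versions for classification were obtained through convex duality by Balsubramani & Freund (2016), Farnia & Tse (2016), and Mazuelas et al. (2022). An & Dasgupta (2024) treat essentially the present game on a finite set of instances, using a minimax theorem and Lagrange duality. Their Lemma 3 is a version of the identity (8) below, written for the true distribution.

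The closest elementary argument is the saddle-point check in Grünwald & Dawid (2004, Section 2.1), which our last step follows. Similar computations appear in Cover & Thomas (2006, Theorem 12.1.1) and Strimmer (2026), and Dymetman (2026) develops exponential families from a single identity for the Kullback–Leibler divergence. These checks concern equality constraints, and the existence of a feasible exponential model is assumed or proved separately. For interval constraints, feasibility is usually read off the optimality conditions of the penalized problem (see e.g., Gopalan et al. (2023, Section 5.3)). Combining those conditions with the saddle-point check is the shortest route to the theorem that we can assemble from earlier work. Section 3 compares it with ours.

Two further devices used below are classical. Moving along a segment and passing to the limit by continuity is the method of Minty (1962) for variational inequalities (see also Ekeland & Temam (1976, Chapter II)). Its counterpart for mixtures of distributions appears in Csiszár (1975) and Topsøe (1979). Testing an inequality at zero and at twice the solution is standard for complementarity problems (Karamardian, 1971). Our contribution is to combine these devices with Gibbs' inequality so that no optimality condition has to be cited or computed.

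### 2.2 PROBLEM FORMULATION

Instances lie in a Borel set $\mathcal X\subset\mathbb R^d$ and labels in $\mathcal Y=\{-1,+1\}$. A classification rule $\mathrm h\in\mathrm T(\mathcal X,\mathcal Y)$ is a measurable assignment of label probabilities $\mathrm h(y|x)$. Its expected log-loss under a distribution $\mathrm p$ on $\mathcal X\times\mathcal Y$ is

$$L(\mathrm p,\mathrm h)=\mathbb E_{\mathrm p}\{-\log \mathrm h(y|x)\}\in[0,\infty].$$

The underlying distribution is $\mathrm p^*$, and $\mathcal P$ is the set of distributions that share its marginal $\mathrm p_x^*$ on $\mathcal X$. The risk of $\mathrm h$ is $R(\mathrm h)=L(\mathrm p^*,\mathrm h)$, and $R_{\text{Bayes}}$ is the smallest risk.

The predictions of the $T$ base rules form a measurable vector $\boldsymbol\hbar(x)\in\{-1,+1\}^T$. Base rule $\hbar_k$ has error probability $\mathrm{err}(\mathrm p,\hbar_k)=\mathbb E_{\mathrm p}\{\mathbb I\{\hbar_k(x)\ne y\}\}$, empirical error $e_k$, and generalization gap $\lambda_k^*=|\mathrm{err}(\mathrm p^*,\hbar_k)-e_k|$. Estimates $\lambda_k\ge0$ of these gaps define the uncertainty set

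$$\mathcal V=\big\{\mathrm p\in\mathcal P:\ |\mathrm{err}(\mathrm p,\hbar_k)-e_k|\le\lambda_k\ \text{ for } k=1,\dots,T\big\}.\tag{1}$$

This set is said to have non-empty interior if some $\mathrm p\in\mathcal P$ satisfies all $T$ inequalities strictly. MBoost addresses the problem

$$\min_{\mathrm h\in\mathrm T(\mathcal X,\mathcal Y)}\ \max_{\mathrm p\in\mathcal V}\ L(\mathrm p,\mathrm h)\tag{2}$$

whose value is denoted by $R_{\boldsymbol\lambda}$. We read (2) as an infimum of suprema, so no attainment is presupposed. The proof exhibits a rule that attains the infimum and a distribution that attains the supremum for that rule.

## 3 MINIMAX RULES FROM THE PENALIZED OBJECTIVE

The convex problem associated with (2) is the minimization over $\boldsymbol\mu\in\mathbb R^T$ of

$$F_{\boldsymbol\lambda}(\boldsymbol\mu)=\mathbf e^\top\boldsymbol\mu+\mathbb E_{\mathrm p_x^*}\{\log\psi(x,\boldsymbol\mu)\}+\boldsymbol\lambda^\top|\boldsymbol\mu|\tag{3}$$

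where

$$\psi(x,\boldsymbol\mu)=\exp\Big(-\sum_{k:\hbar_k(x)=1}\mu_k\Big)+\exp\Big(-\sum_{k:\hbar_k(x)=-1}\mu_k\Big).\tag{4}$$

Each $\boldsymbol\mu$ determines a rule and a distribution in $\mathcal P$, namely

$$\mathrm h^{\boldsymbol\mu}(y|x)=\big(1+\exp(-y\,\boldsymbol\hbar(x)^\top\boldsymbol\mu)\big)^{-1},\qquad \mathrm p^{\boldsymbol\mu}(x,y)=\mathrm p_x^*(x)\,\mathrm h^{\boldsymbol\mu}(y|x).\tag{5}$$

Both $\psi$ and $\mathrm h^{\boldsymbol\mu}$ depend on $x$ only through $\boldsymbol\hbar(x)$, which takes finitely many values. Their expectations, and those of their logarithms, are therefore finite sums.

**Theorem 1.** Let $\boldsymbol\lambda$ have nonnegative entries and let $\boldsymbol\mu_{\boldsymbol\lambda}$ be any minimizer of (3). Then $\mathrm h^{\boldsymbol\mu_{\boldsymbol\lambda}}$ solves (2), and $R_{\boldsymbol\lambda}=F_{\boldsymbol\lambda}(\boldsymbol\mu_{\boldsymbol\lambda})$. Moreover, $\mathrm p^{\boldsymbol\mu_{\boldsymbol\lambda}}$ belongs to $\mathcal V$ and

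$$\mathrm p^{\boldsymbol\mu_{\boldsymbol\lambda}}\in\arg\max_{\mathrm p\in\mathcal V}\ \min_{\mathrm h\in\mathrm T(\mathcal X,\mathcal Y)}L(\mathrm p,\mathrm h).\tag{6}$$

*Proof.* Given in Appendix B, from the elementary facts proved in Appendix A. □

This is Theorem 1 of Anonymous (2027) with all of its conclusions. The hypothesis that $\mathcal V$ has non-empty interior is dropped, as is the standing assumption that the set of base rules is symmetric. The first change matters whenever some estimated gap is zero, since the interior is then empty.

The proof is organized around the weighted slack of the constraints,

$$S(\mathrm p,\boldsymbol\mu)=\sum_{k=1}^T\Big(\lambda_k|\mu_k|-\big(\mathrm{err}(\mathrm p,\hbar_k)-e_k\big)\mu_k\Big).\tag{7}$$

A distribution in $\mathcal P$ is feasible exactly when its slack is never negative. In addition, the objective equals loss plus slack:

$$F_{\boldsymbol\lambda}(\boldsymbol\mu)=L(\mathrm p,\mathrm h^{\boldsymbol\mu})+S(\mathrm p,\boldsymbol\mu)\qquad\text{for every }\mathrm p\in\mathcal P.\tag{8}$$

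Since $\mathrm p$ is free in (8), it can be chosen so that Gibbs' inequality disposes of the loss term. It follows that $\boldsymbol\mu_{\boldsymbol\lambda}$ also minimizes $S(\mathrm p^{\boldsymbol\mu_{\boldsymbol\lambda}},\cdot)$. This function is positively homogeneous, so its minimum can only be zero. That single fact gives both the feasibility of $\mathrm p^{\boldsymbol\mu_{\boldsymbol\lambda}}$ and the value of the game.

Table 1 compares this proof with the two earlier routes. All three use the formula for $\log\mathrm h^{\boldsymbol\mu}$ behind (8) and Gibbs' inequality (properness of the log-loss). The earlier routes bring in a second set of tools to handle the constraints, whereas the present proof uses those two facts again.

Table 1: What each proof needs beyond the two shared facts.

| Proof | Additional tools |
|---|---|
| Anonymous (2027) | Fenchel duality for signed measures, with a constraint qualification; the theorems of Prokhorov, Tychonoff, and Sion |
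| Saddle-point check with optimality conditions (Section 2.1) | Gradient of $\mathbb E_{\mathrm p_x^*}\{\log\psi\}$; optimality condition for a smooth plus a nonsmooth function; subgradients of the penalty according to the sign of each coefficient |
| This paper | Triangle inequality; continuity of the sigmoid |

The identity (8) also shows what a non-empty interior provides, which is the existence of a minimizer. If $\mathrm p\in\mathcal P$ satisfies every constraint with margin $\delta>0$, then $F_{\boldsymbol\lambda}(\boldsymbol\mu)\ge S(\mathrm p,\boldsymbol\mu)\ge\delta\|\boldsymbol\mu\|_1$. The continuous function $F_{\boldsymbol\lambda}$ therefore attains its minimum.

## 4 RISK BOUNDS

Taking $\mathrm p=\mathrm p^*$ in (8) yields the remaining guarantees of Anonymous (2027, Theorems 2 and 3). As in that work, $\boldsymbol\mu$ is called $\varepsilon_{\text{opt}}$-optimal if $F_{\boldsymbol\lambda}(\boldsymbol\mu)\le R_{\boldsymbol\lambda}+\varepsilon_{\text{opt}}$.

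**Theorem 2.** Suppose that $\mathcal V$ is non-empty.

1) Every $\varepsilon_{\text{opt}}$-optimal $\boldsymbol\mu$ satisfies

$$R(\mathrm h^{\boldsymbol\mu})\le R_{\boldsymbol\lambda}+(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top|\boldsymbol\mu|+\varepsilon_{\text{opt}}.\tag{9}$$

2) If $\boldsymbol\mu_{\boldsymbol\lambda}$ minimizes $F_{\boldsymbol\lambda}$, then both $R(\mathrm h^{\boldsymbol\mu_{\boldsymbol\lambda}})$ and $R_{\boldsymbol\lambda^*}$ are at most $B=R_{\boldsymbol\lambda}+(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top|\boldsymbol\mu_{\boldsymbol\lambda}|$. If also $\boldsymbol\mu_{\boldsymbol\lambda^*}$ minimizes $F_{\boldsymbol\lambda^*}$, then

$$B-R_{\boldsymbol\lambda^*}\le|\boldsymbol\lambda^*-\boldsymbol\lambda|^\top|\boldsymbol\mu_{\boldsymbol\lambda^*}-\boldsymbol\mu_{\boldsymbol\lambda}|.\tag{10}$$

3) Let $\boldsymbol\mu_{\mathrm B}$ satisfy $\mathbb E_{\mathrm p_x^*}\{\mathrm{kl}(\mathrm p^*(1|x)\,\|\,\mathrm h^{\boldsymbol\mu_{\mathrm B}}(1|x))\}\le\varepsilon_{\text{approx}}$, where $\mathrm{kl}$ is the binary Kullback–Leibler divergence. Every $\varepsilon_{\text{opt}}$-optimal $\boldsymbol\mu$ satisfies

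$$R(\mathrm h^{\boldsymbol\mu})\le R_{\text{Bayes}}+(\boldsymbol\lambda^*+\boldsymbol\lambda)^\top|\boldsymbol\mu_{\mathrm B}|+(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top|\boldsymbol\mu|+\varepsilon_{\text{approx}}+\varepsilon_{\text{opt}}.\tag{11}$$

*Proof.* Given in Appendix C. □

The versions stated with $\|\boldsymbol\lambda^*-\boldsymbol\lambda\|_\infty$ in the original work follow by Hölder's inequality. The original proofs of parts 1 and 2 go through the duality lemma, which (8) replaces. Part 3 already had an elementary proof and is included for completeness.

## 5 CONCLUSION

The main theorem for MBoost follows from writing its objective as loss plus slack and applying Gibbs' inequality twice. The first application shows that the candidate distribution is feasible with zero slack. The second shows that no rule does better than the candidate rule against it.

**Limitations and future work:** Like the original theorem, Theorem 1 starts from a minimizer of (3), which may fail to exist when $\mathcal V$ has empty interior. We bypass, and do not reprove, the duality formula for arbitrary rules in Anonymous (2027, Lemma 4). The limit in our proof needs the candidate distribution to vary continuously with the coefficients, so an analogue for the 0-1 loss would require a further argument.

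## AI USE STATEMENT

An AI system produced the proofs and text of this paper. They have not been checked with a proof assistant.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the complete proofs. They rely on none of the cited works.

## APPENDICES

## A DECOMPOSITION LEMMA

**Lemma 3.** Let $\mathrm p\in\mathcal P$.

(a) $\mathrm p\in\mathcal V$ if and only if $S(\mathrm p,\mathbf u)\ge0$ for all $\mathbf u\in\mathbb R^T$.

(b) $F_{\boldsymbol\lambda}(\boldsymbol\mu)=L(\mathrm p,\mathrm h^{\boldsymbol\mu})+S(\mathrm p,\boldsymbol\mu)$ for all $\boldsymbol\mu\in\mathbb R^T$.

(c) (Gibbs' inequality) The rule $\mathrm p(y|x)$ minimizes $L(\mathrm p,\cdot)$.

*Proof.* (a) If $\mathrm p\in\mathcal V$, every term in (7) is nonnegative. Conversely, taking $\mathbf u$ to be plus or minus the $k$th unit vector gives the $k$th constraint.

(b) Let $w_y=\sum_k\mu_k\mathbb I\{\hbar_k(x)\ne y\}$. Then $y\,\boldsymbol\hbar(x)^\top\boldsymbol\mu=w_{-y}-w_y$ and $\psi(x,\boldsymbol\mu)=\exp(-w_y)+\exp(-w_{-y})$, so $\mathrm h^{\boldsymbol\mu}(y|x)=\exp(-w_y)/\psi(x,\boldsymbol\mu)$. Hence

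$$L(\mathrm p,\mathrm h^{\boldsymbol\mu})=\sum_k\mu_k\,\mathrm{err}(\mathrm p,\hbar_k)+\mathbb E_{\mathrm p_x^*}\{\log\psi(x,\boldsymbol\mu)\}$$

and adding (7) gives (3).

(c) For any rule $\mathrm h$, the inequality $\log z\le z-1$ gives

$$\sum_y\mathrm p(y|x)\log\frac{\mathrm h(y|x)}{\mathrm p(y|x)}\le\sum_y\big(\mathrm h(y|x)-\mathrm p(y|x)\big)\le0$$

where the sums run over the labels with $\mathrm p(y|x)>0$. Integrating over $x$ proves the claim. □

## B PROOF OF THEOREM 1

Write $\boldsymbol\mu=\boldsymbol\mu_{\boldsymbol\lambda}$ and $F=F_{\boldsymbol\lambda}$. Fix $\mathbf u\in\mathbb R^T$, and for $0<t<1$ let $\boldsymbol\nu=(1-t)\boldsymbol\mu+t\mathbf u$. Then

$$0\ \le\ F(\boldsymbol\nu)-F(\boldsymbol\mu)\ \le\ S(\mathrm p^{\boldsymbol\nu},\boldsymbol\nu)-S(\mathrm p^{\boldsymbol\nu},\boldsymbol\mu)\ \le\ t\big(S(\mathrm p^{\boldsymbol\nu},\mathbf u)-S(\mathrm p^{\boldsymbol\nu},\boldsymbol\mu)\big).\tag{12}$$

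The first inequality holds because $\boldsymbol\mu$ is a minimizer. For the second, expand both values of $F$ by Lemma 3(b) with $\mathrm p=\mathrm p^{\boldsymbol\nu}$, and use $L(\mathrm p^{\boldsymbol\nu},\mathrm h^{\boldsymbol\nu})\le L(\mathrm p^{\boldsymbol\nu},\mathrm h^{\boldsymbol\mu})$ from Lemma 3(c). The third is the triangle inequality $|\nu_k|\le(1-t)|\mu_k|+t|u_k|$ applied in (7).

Divide (12) by $t$ and let $t\to0$. Each $\mathrm{err}(\mathrm p^{\boldsymbol\nu},\hbar_k)=\mathbb E_{\mathrm p_x^*}\{\mathrm h^{\boldsymbol\nu}(-\hbar_k(x)|x)\}$ is a finite weighted sum of sigmoids, hence continuous in $\boldsymbol\nu$. Therefore

$$S(\mathrm p^{\boldsymbol\mu},\boldsymbol\mu)\le S(\mathrm p^{\boldsymbol\mu},\mathbf u)\qquad\text{for all }\mathbf u\in\mathbb R^T.\tag{13}$$

The right side is $0$ at $\mathbf u=\mathbf 0$ and $2S(\mathrm p^{\boldsymbol\mu},\boldsymbol\mu)$ at $\mathbf u=2\boldsymbol\mu$, so $S(\mathrm p^{\boldsymbol\mu},\boldsymbol\mu)=0$. By (13) and Lemma 3(a), $\mathrm p^{\boldsymbol\mu}\in\mathcal V$.

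The slack at $\boldsymbol\mu$ is thus nonnegative on $\mathcal V$ and zero at $\mathrm p^{\boldsymbol\mu}\in\mathcal V$. By Lemma 3(b) and (c), every $\mathrm p\in\mathcal V$ and every rule $\mathrm h$ satisfy

$$L(\mathrm p,\mathrm h^{\boldsymbol\mu})\ \le\ F(\boldsymbol\mu)\ =\ L(\mathrm p^{\boldsymbol\mu},\mathrm h^{\boldsymbol\mu})\ \le\ L(\mathrm p^{\boldsymbol\mu},\mathrm h).\tag{14}$$

So every rule has worst-case loss at least $F(\boldsymbol\mu)$, with equality for $\mathrm h^{\boldsymbol\mu}$. This shows that $\mathrm h^{\boldsymbol\mu}$ solves (2) and $R_{\boldsymbol\lambda}=F(\boldsymbol\mu)$. Likewise, every $\mathrm p\in\mathcal V$ has $\min_{\mathrm h}L(\mathrm p,\mathrm h)\le F(\boldsymbol\mu)$, with equality for $\mathrm p^{\boldsymbol\mu}$, which is (6). □

## C PROOF OF THEOREM 2

For every $\mathbf u\in\mathbb R^T$, we have

$$R_{\boldsymbol\lambda}\le F_{\boldsymbol\lambda}(\mathbf u)\tag{15}$$

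$$(\boldsymbol\lambda-\boldsymbol\lambda^*)^\top|\mathbf u|\ \le\ F_{\boldsymbol\lambda}(\mathbf u)-R(\mathrm h^{\mathbf u})\ \le\ (\boldsymbol\lambda+\boldsymbol\lambda^*)^\top|\mathbf u|.\tag{16}$$

Inequality (15) holds because Lemma 3(a) and (b) give $L(\mathrm p,\mathrm h^{\mathbf u})\le F_{\boldsymbol\lambda}(\mathbf u)$ on $\mathcal V$. The middle term of (16) equals $S(\mathrm p^*,\mathbf u)$ by Lemma 3(b), and its bounds follow from the definition of $\boldsymbol\lambda^*$.

Part 1 is the left inequality of (16) at $\mathbf u=\boldsymbol\mu$, combined with $F_{\boldsymbol\lambda}(\boldsymbol\mu)\le R_{\boldsymbol\lambda}+\varepsilon_{\text{opt}}$.

For part 2, Theorem 1 gives $R_{\boldsymbol\lambda}=F_{\boldsymbol\lambda}(\boldsymbol\mu_{\boldsymbol\lambda})$, so part 1 with $\varepsilon_{\text{opt}}=0$ yields $R(\mathrm h^{\boldsymbol\mu_{\boldsymbol\lambda}})\le B$. Also $B=F_{\boldsymbol\lambda^*}(\boldsymbol\mu_{\boldsymbol\lambda})\ge R_{\boldsymbol\lambda^*}$, by (15) applied to $\boldsymbol\lambda^*$. If $\boldsymbol\mu_{\boldsymbol\lambda^*}$ minimizes $F_{\boldsymbol\lambda^*}$, then (15) and Theorem 1 give

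$$R_{\boldsymbol\lambda}\le F_{\boldsymbol\lambda}(\boldsymbol\mu_{\boldsymbol\lambda^*})=R_{\boldsymbol\lambda^*}-(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top|\boldsymbol\mu_{\boldsymbol\lambda^*}|.$$

Hence $B-R_{\boldsymbol\lambda^*}\le(\boldsymbol\lambda^*-\boldsymbol\lambda)^\top(|\boldsymbol\mu_{\boldsymbol\lambda}|-|\boldsymbol\mu_{\boldsymbol\lambda^*}|)$, and (10) follows from the reverse triangle inequality.

For part 3, Lemma 3(c) shows that $\mathrm p^*(y|x)$ attains the Bayes risk, so the expected divergence in the hypothesis equals $R(\mathrm h^{\boldsymbol\mu_{\mathrm B}})-R_{\text{Bayes}}$. Taking $\mathbf u=\boldsymbol\mu_{\mathrm B}$ in (15) and in the right inequality of (16) gives

$$R_{\boldsymbol\lambda}\le R_{\text{Bayes}}+\varepsilon_{\text{approx}}+(\boldsymbol\lambda^*+\boldsymbol\lambda)^\top|\boldsymbol\mu_{\mathrm B}|.$$

Substituting this bound into (9) proves (11). □
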